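\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Adaptive Estimation Rate\\
in Factor Models with Pure Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the main theorem of Bing,
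Bunea, Ning and Wegkamp on the factor model $X=AZ+E$ with pure variables: the
$\|\cdot\|_{\infty,q}$ error bound for their LOVE estimator of $A$. The
estimator, the tuning parameters and the constants are unchanged, and the
hypothesis is slightly weaker.

One elementary lemma on the vectors $\mathrm{Cov}(Z,X_j)$ replaces the six
lemmas of the original proof, and pure and quasi-pure variables are no longer
treated as separate cases. The argument yields an entrywise error bound, from
which the rates for all $q$ and the cluster recovery guarantees can be read off.
It also fills a gap in the original analysis of the merging step.

The same lemma gives identifiability in a few lines. We include a brief proof of
the accompanying minimax lower bound.
\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a centered vector $X\in\RR^p$ of the form
\begin{equation}\label{mod}
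X=AZ+E,
\end{equation}
and wish to recover the $p\times K$ loading matrix $A$ without knowing $K$. The
latent vector $Z\in\RR^K$ has covariance matrix $C$. The coordinates of the noise
$E$ are uncorrelated with one another and with $Z$. The supports
$G_a=\{j:A_{ja}\neq0\}$ of the columns of $A$ are overlapping clusters of
variables.

Without restrictions, the distribution of $X$ does not determine $A$
\citep{AR56}. We work under the conditions of \citet{BBNW}, hereafter BBNW, whose
results we number as in the arXiv version.
\begin{itemize}
\item[(i)] Each row of $A$ has $\ell_1$ norm at most one.
\item[(ii)] For each $a$, at least two rows of $A$ belong to $\{e_a,-e_a\}$,
where $e_a$ is the $a$th unit vector. The corresponding variables are called
\emph{pure}.
\item[(iii)] $C$ is positive definite and
$\nu:=\min_a\bigl(C_{aa}-\max_{b\ne a}|C_{ab}|\bigr)>0$.
\end{itemize}
For $K\ge2$, $\nu$ is their $\Delta(C)$. For $K=1$ we read it as $C_{11}$.

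BBNW showed that these conditions identify $A$ up to a signed permutation of its
columns, and they constructed an estimator $\wh A$, named LOVE. Their main
theorem, Theorem 4, bounds the $\ell_q$ error of every row of $\wh A$ by
\[
10\,s^{1/q}\,\|C^{-1}\|_{\infty,1}\,\delta',\qquad 1\le q\le\infty.
\]
Here $s$ is the row sparsity of $A$ and $\delta'$ is an explicit multiple of
$\sqrt{\log(p\vee n)/n}$. The theorem assumes no gap between pure and non-pure
rows, so the algorithm can mistake a nearly pure variable for a pure one. Most of
the original proof tracks these mistakes, by expanding
$\mathrm{Cov}(X_i,X_j)$ in the entries of $A$ and $C$ for each type of pair
$(i,j)$.

\subsection{Our contributions}

\paragraph{1. One lemma in place of the case analysis.}
We work with the vectors $\theta^j=\mathrm{Cov}(Z,X_j)$, which are linear in the
rows of $A$. Lemma \ref{key} shows that a single coordinate controls such a
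vector: if $|\theta^j_a|$ is nearly $C_{aa}$, then all of $\theta^j$ is near
$\pm Ce_a$. This fact shows that pure variables pass the selection test. It also
gives one estimate, (\ref{two}), that settles the signs of the selected rows and
the error in every entry of the estimator of $C$.

\paragraph{2. Selection as reciprocity.}
We label every variable, pure or not, by the largest coordinate of $\theta^j$,
and we read the selection test as asking whether a neighbor relation is
reciprocated. Its behavior then follows from the two inclusions (\ref{incl}).
Reciprocity also shows that sets attached to different factors are never merged.
The original proof needs this fact but does not establish it; see Remark
\ref{gap}.

\paragraph{3. Statistical guarantees.}
Theorem \ref{main} states that, once the columns are aligned,
\[
|\wh A_{ja}-A_{ja}|\le |A_{ja}|\wedge 10\,\|C^{-1}\|_{\infty,1}\delta'
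\qquad\text{for all }j,a.
\]
This contains Theorem 4 of BBNW and their cluster recovery result, Theorem 7. To
make the claim of near-optimality self-contained, we also reprove their lower
bound. That argument is independent of the rest.

\medskip
The table shows what replaces each part of the original proof of the main theorem.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & BBNW & This work\\
\midrule
Selection of pure variables & Lemmas 8--10 and three claims & inclusions (\ref{incl})\\
Errors of $\wh C$ and $\wh\theta^j$ & Lemma 12, eight cases & Lemma \ref{key}(c), used twice\\
Signs of the selected rows & Lemma 11 & the case $a=b$ of (\ref{two})\\
Support of the other rows & Lemma 13, KKT conditions & point of an interval nearest $0$\\
\bottomrule
\end{tabular}
\end{center}
Section \ref{related} says which ingredients come from earlier work. The proofs
are in Appendix \ref{proofs}.

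\subsection{Notation}
Let $[p]=\{1,\dots,p\}$, and let $\wedge$ and $\vee$ denote minimum and maximum.
We set $\sgn(0)=1$ and $s^{1/\infty}=1$. Row $j$ of a matrix $D$, regarded as a
column vector, is $D_j$. We put $\|D\|_\infty=\max_{j,a}|D_{ja}|$ and
$\|D\|_{\infty,q}=\max_j\|D_j\|_q$. The identity matrix is $\bI$, and $\HK$ is the
group of $K\times K$ signed permutation matrices. Finally,
\[
\Sigma=\mathrm{Cov}(X),\qquad \theta^j=CA_j,\qquad
B=\|C\|_\infty,\qquad \omega=\|C^{-1}\|_{\infty,1}.
\]
Note that $\nu\le C_{aa}\le B$ for every $a$.

\section{Identifiability}\label{id}

Let $I_a=\{i:A_i=\pm e_a\}$. These blocks form a partition $\I$ of the set $I$ of
pure variables, and $J=[p]\setminus I$. Define
\[
M_i=\max_{j\ne i}|\Sigma_{ij}|,\qquad S_i=\{j\ne i:|\Sigma_{ij}|=M_i\}.
\]
The following statement combines Theorems 1 and 2 of BBNW.

\begin{thm}\label{ident}
Under model (\ref{mod}) and (i)--(iii):
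\begin{itemize}
\item[(a)] An index $i$ is pure if and only if $M_j=M_i$ for all $j\in S_i$. In
that case its block is $S_i\cup\{i\}$.
\item[(b)] $\Sigma$ determines $K$, $I$ and $\I$. It determines $A$ up to right
multiplication by an element of $\HK$, and hence the clusters up to their labels.
\end{itemize}
\end{thm}

\section{Estimation}\label{est}

We recall the LOVE estimator of BBNW. Its inputs are the sample covariance matrix
$\wh\Sigma=n^{-1}\sum_{k=1}^nX^{(k)}(X^{(k)})^T$ and three tuning parameters
$\delta,\lambda,\mu$.

\subsection{Estimation of $I$ and $\I$}
The \emph{neighborhood} of $i$ is
\[
N_i=\{i\}\cup\Bigl\{j\ne i:\ |\wh\Sigma_{ij}|\ge
\max_{k\ne i}|\wh\Sigma_{ik}|-2\delta\Bigr\}.
\]
Call $i$ \emph{accepted} if $i\in N_j$ for every $j\in N_i$. Start with an empty
list of sets and visit the accepted indices in increasing order. If $N_i$ meets a
set in the list, replace the first such set by its intersection with $N_i$.
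Otherwise append $N_i$. The final list is
$\wh\I=\{\wh I_1,\dots,\wh I_{\wh K}\}$, its union is $\wh I$, and
$\wh J=[p]\setminus\wh I$.

This is Algorithm 1 of BBNW. Their test rejects $i$ when some
$j\in N_i\setminus\{i\}$ has
$\max_{k\neq j}|\wh\Sigma_{jk}|-|\wh\Sigma_{ij}|>2\delta$, which says that
$i\notin N_j$.

\subsection{Estimation of the submatrix $A_I$}
Choose any $i_a\in\wh I_a$. Set $\wh A_{i_a}=e_a$, and
$\wh A_j=\sgn(\wh\Sigma_{i_aj})\,e_a$ for the other $j\in\wh I_a$.

\subsection{Estimation of the submatrix $A_J$}
Write $\operatorname{ave}$ for the arithmetic mean. For $a\ne b$ and $j\in\wh J$,
let
\[
\wh C_{aa}=\operatorname*{ave}_{i,k\in\wh I_a,\ i\ne k}|\wh\Sigma_{ik}|,\qquad
\wh C_{ab}=\operatorname*{ave}_{i\in\wh I_a,\ k\in\wh I_b}
\wh A_{ia}\wh A_{kb}\wh\Sigma_{ik},\qquad
\wh\theta^j_a=\operatorname*{ave}_{i\in\wh I_a}\wh A_{ia}\wh\Sigma_{ij}.
\]
Let $(\wh\Omega,\wh t\,)$ minimize $t$ over the pairs $(\Omega,t)$ with
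\begin{equation}\label{lp}
\Omega=\Omega^T,\qquad \|\Omega\wh C-\bI\|_\infty\le\lambda t,\qquad
\|\Omega\|_{\infty,1}\le t.
\end{equation}
The remaining rows of $\wh A$ are
\begin{equation}\label{box}
\wh A_j=\arg\min\bigl\{\|\beta\|_1:\
\|\beta-\wh\Omega\wh\theta^j\|_\infty\le\mu\bigr\},\qquad j\in\wh J,
\end{equation}
and the estimated clusters are $\wh G_a=\{j:\wh A_{ja}\ne0\}$.

\section{Statistical guarantees}

The upper bounds below are deterministic statements on the event
\[
\E=\Bigl\{\max_{i\ne j}|\wh\Sigma_{ij}-\Sigma_{ij}|\le\delta\Bigr\}.
\]
BBNW use the same event, so the bounds hold with the same probability as theirs.
Specifically, suppose that $\max_j\|X_j\|_{\psi_2}\le\sigma_*$. Bernstein's
inequality \citep[Lemma 2.7.7 and Corollary 2.8.3]{V18} and a union bound give
$\PP(\E^c)\le p^2\exp(-c'n\delta^2/\sigma_*^4)$ for $\delta\le\sigma_*^2$, with an
absolute constant $c'>0$. When $\log p=o(n)$, their choice
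$\delta=c_0\|\Sigma\|_\infty\sqrt{\log(p\vee n)/n}$, with $c_0$ large compared
with $\sigma_*^2/\|\Sigma\|_\infty$, therefore yields
\[
\PP(\E)\ge1-c_1(p\vee n)^{-c_2}
\]
for some constants $c_1,c_2>0$.

\subsection{Guarantees for $\wh K$, $\wh I$ and $\wh\I$}\label{secI}

Put $\epsilon=4\delta/\nu$. The \emph{quasi-pure} variables of factor $a$ are
$J_1^a=\{j\in J:|A_{ja}|\ge1-\epsilon\}$. Since $\nu\le B$, the separation
condition $\nu>2\max(2\delta,\sqrt{2B\delta})$ of BBNW is equivalent to
\begin{equation}\label{sep}
\nu^2>8B\delta.
\end{equation}

\begin{thm}\label{pure}
Assume model (\ref{mod}), (i)--(iii), (\ref{sep}) and $\nu>24\delta$. On $\E$ we
have $\wh K=K$ and, after relabeling,
\[
I_a\subseteq\wh I_a\subseteq I_a\cup J_1^a\qquad\text{for all }a\in[K].
\]
\end{thm}

\begin{rem}\label{gap}
Theorem 3 of BBNW asserts this under (\ref{sep}) alone, which guarantees only
$\nu>8\delta$. That constant is too small. Appendix \ref{example} gives Gaussian
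models satisfying (\ref{sep}) in which $\PP(\wh K\ne K)$ stays bounded away from
zero. Their main theorem is unaffected, because its hypotheses imply
$\nu>24\delta$; see (\ref{chain}).
\end{rem}

\subsection{Guarantees for $\wh A$}\label{secA}

As in BBNW, take
\[
\delta'=\Bigl(\frac{8B}{\nu}-3\Bigr)\delta,\qquad \lambda=2\delta',\qquad
\mu=5\omega\delta',
\]
and let $L_q(\wh A,A)=\min_{P\in\HK}\|\wh AP-A\|_{\infty,q}$.

\begin{thm}[Main theorem]\label{main}
Assume model (\ref{mod}), (i)--(iii), (\ref{sep}) and $\mu<1$. On $\E$ we have
$\wh K=K$, and there is $P\in\HK$ such that
\begin{equation}\label{entry}
|\wh A_{ja}-(AP)_{ja}|\le|(AP)_{ja}|\wedge2\mu
\qquad\text{for all }j\in[p],\ a\in[K].
\end{equation}
Consequently, with $s=\max_j\|A_j\|_0$,
\begin{equation}\label{rate}
L_q(\wh A,A)\le10\,s^{1/q}\,\|C^{-1}\|_{\infty,1}\,\delta',\qquad1\le q\le\infty.
\end{equation}
\end{thm}

Theorem 4 of BBNW is (\ref{rate}) with $\mu<1$ replaced by the stronger
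requirement $2\mu+4\delta/\nu<1$.

The next result is their Theorem 6 with explicit constants. Let $\mathcal A_s$ be
the set of $p\times K$ matrices that satisfy (i) and (ii) and have at most $s$
nonzero entries in each row. Let $\lambda_1(C)$ be the largest eigenvalue of $C$.

\begin{thm}\label{lower}
Let $X\sim N_p(0,ACA^T+\sigma^2\bI)$ with $C$ positive definite and $\sigma^2>0$.
Suppose that $p\ge2K+1$, $1\le s<K$ and $s\rho\le c$, where
$\rho=\{\sigma^2\log(K/s)/(n\lambda_1(C))\}^{1/2}$. Then, for $1\le q\le\infty$,
\[
\inf_{\wh A}\ \sup_{A\in\mathcal A_s}
\PP_A\Bigl\{L_q(\wh A,A)\ge\frac{s^{1/q}\rho}{16(3+2c)}\Bigr\}\ge\frac17,
\]
where $\wh A$ ranges over all estimators.
\end{thm}

Thus (\ref{rate}) is optimal up to logarithmic factors when $\nu$, $\omega$,
$\lambda_1(C)$ and $\sigma^2$ are of constant order.

\subsection{Guarantees for the clusters}\label{secG}

\begin{cor}\label{clusters}
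Under the conditions of Theorem \ref{main}, work on $\E$ and write $A$ for $AP$.
Each nonzero entry of $\wh A$ has the sign of the corresponding entry of $A$, and
\[
\{j:|A_{ja}|>2\mu\}\subseteq\wh G_a\subseteq G_a\qquad\text{for all }a\in[K].
\]
\end{cor}

So there are no false positives, and every false negative is an entry of size at
most $2\mu$. When $2\mu+\epsilon<1$, such an entry cannot be the dominant entry
of a pure or quasi-pure row. Counting the remaining small entries and dividing by
$|G_a|$ or $\sum_a|G_a|$ gives the false negative proportions in Theorem 7 of
BBNW.

\subsection{Discussion and related work}\label{related}

The closest earlier work is BBNW itself. The model, the estimator and the results
being reproved are theirs, and so are several ingredients of our argument. Parts
(a) and (b) of Lemma \ref{key} occur inside the proofs of their Lemmas 9 and 10.
The constant in part (c) occurs in individual cases of their Lemma 12. Our proof
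of Theorem \ref{ident} condenses theirs, and we keep their feasibility argument
for (\ref{lp}). What we add is the use of (c) as one vector inequality for
selection, signs and moments alike, the analysis of the algorithm through labels
and reciprocity, and the disjointness argument that justifies merging. We do not
treat their alternative Dantzig-type estimator.

We know of no other proof of (\ref{rate}). \citet{BBW22} use the selection
algorithm and its guarantee as an input to latent factor regression.
\citet{BBW23} allow pure variables with unequal loadings and find them by a
different procedure; for the remaining rows they refer back to BBNW. The approach
has been adapted to multivariate extremes by \citet{B24} and \citet{BB26}, and to
functional data by \citet{MTH26}. Those papers concern other models and other
estimators.

The view of pure rows as vertices of a polytope containing all the rows is
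familiar from non-negative matrix factorization and topic models
\citep{DS04,A13}. Program (\ref{box}) is soft thresholding, and its shrinkage
property under bounded noise is classical \citep{D95}. The proof of Theorem
\ref{lower} varies a single row of $A$, as BBNW do. It replaces their block
matrix computation by the standard device of revealing the latent variables. It
avoids a packing set by asking only for approximate recovery, as in \citet{DW13}.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proofs for Section \ref{id}}

For $i\ne j$, model (\ref{mod}) gives
\begin{equation}\label{cov}
\Sigma_{ij}=A_i^T\theta^j=A_j^T\theta^i.
\qquad\text{In particular, }|\Sigma_{ij}|=|\theta^j_a|\text{ if }i\in I_a.
\end{equation}
The \emph{label} $\ell(j)$ of $j\in[p]$ is an index $a$ that maximizes
$|\theta^j_a|$, with ties broken arbitrarily.

\begin{lemma}\label{key}
Let $j\in[p]$, $a\in[K]$, $\tau=1-|A_{ja}|$ and $\xi=\sgn(A_{ja})$. Then
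\begin{itemize}
\item[(a)] $M_j=\|\theta^j\|_\infty$ and $I_{\ell(j)}\setminus\{j\}\subseteq S_j$;
\item[(b)] $|\theta^j_a|\le C_{aa}-\nu\tau$;
\item[(c)] $\|\xi\theta^j-Ce_a\|_\infty\le(2B-\nu)\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{cov}) and (i), $|\Sigma_{ij}|\le\|\theta^j\|_\infty$ for all $i\neq j$.
Equality holds on $I_{\ell(j)}\setminus\{j\}$, which is nonempty by (ii). This is
(a). Next write
\[
\xi\theta^j=(1-\tau)Ce_a+r,\qquad r=\xi\sum_{b\ne a}A_{jb}\,Ce_b.
\]
Since $\sum_{b\ne a}|A_{jb}|\le\tau$, we have $|r_a|\le\tau(C_{aa}-\nu)$ and
$\|r\|_\infty\le\tau B$. The first bound gives (b). For (c), coordinate $a$ of
$r-\tau Ce_a$ has modulus at most $\tau(C_{aa}-\nu)+\tau C_{aa}$, and every other
coordinate has modulus at most $\tau B+\tau(C_{aa}-\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Let $k\in I_a$. Lemma \ref{key}(a) gives $M_k=C_{aa}$, and then (\ref{cov}) and
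Lemma \ref{key}(b) give $S_k=I_a\setminus\{k\}$. So pure indices satisfy the
criterion and have the stated block. Conversely, let $i$ satisfy the criterion,
and take $k\in I_{\ell(i)}\setminus\{i\}\subseteq S_i$. Then
$|\Sigma_{ik}|=M_i=M_k$, so $i\in S_k\subseteq I$. This proves (a) and determines
$I$, $\I$ and $K$.

Number the blocks, fix $k_a\in I_a$, and apply the signed permutation that makes
$A_{k_a}=e_a$ for all $a$. Then $(AC)_{ja}$ equals $\Sigma_{jk_a}$ for $j\ne k_a$
and $M_{k_a}$ for $j=k_a$. Thus $\Sigma$ determines $AC$. Rows $k_1,\dots,k_K$ of
$AC$ form $C$, and $A=(AC)C^{-1}$.
\end{proof}

\subsection{Proofs for Section \ref{secI}}

\begin{proof}[Proof of Theorem \ref{pure}]
Let $Q_a=\{j:|\theta^j_a|\ge C_{aa}-4\delta\}$. By Lemma \ref{key}(b),
$I_a\subseteq Q_a\subseteq I_a\cup J_1^a$. Every $j\in Q_a$ has label $a$, because
Lemma \ref{key}(c) and (\ref{sep}) give, for $b\ne a$,
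\[
|\theta^j_b|\le C_{aa}-\nu+(2B-\nu)\epsilon
=C_{aa}-4\delta-\Bigl(\nu-\frac{8B\delta}{\nu}\Bigr)<|\theta^j_a|.
\]
On $\E$, off-diagonal entries and their row maxima are perturbed by at most
$\delta$. Hence $S_i\subseteq N_i$, and
\begin{equation}\label{near}
|\Sigma_{ij}|\ge M_i-4\delta\qquad\text{for }j\in N_i\setminus\{i\}.
\end{equation}
By Lemma \ref{key}(a) and (\ref{cov}), these two facts give
\begin{equation}\label{incl}
I_{\ell(i)}\subseteq N_i\quad\text{for all }i\in[p],\qquad\qquad
N_k\subseteq Q_a\quad\text{for all }k\in I_a.
\end{equation}

\emph{Pure indices are accepted.} If $k\in I_a$ and $j\in N_k$, then $j\in Q_a$.
So $\ell(j)=a$, and therefore $k\in N_j$.

\emph{Neighborhoods of accepted indices.} Let $i$ be accepted and $a=\ell(i)$. We
claim that
\begin{equation}\label{sand}
I_a\subseteq N_i\subseteq H_a:=\{j:|A_{ja}|>1/2\}.
\end{equation}
Any $k\in I_a$ lies in $N_i$, so $i\in N_k\subseteq Q_a$. Thus
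$M_i\ge C_{aa}-4\delta$ and $|A_{ia}|\ge1-\epsilon>1/2$. For
$j\in N_i\setminus\{i\}$, inequality (\ref{near}) applies to both $(i,j)$ and
$(j,i)$. Adding the two and using $|\theta^j_a|\le\|\theta^j\|_\infty=M_j$, we get
\[
M_i+M_j-8\delta\le2|A_i^T\theta^j|
\le2|A_{ia}|\,|\theta^j_a|+2(1-|A_{ia}|)M_j\le|\theta^j_a|+M_j.
\]
So $|\theta^j_a|\ge C_{aa}-12\delta>C_{aa}-\nu/2$, and Lemma \ref{key}(b) gives
$j\in H_a$.

\emph{Merging.} The sets $H_a$ are disjoint by (i). Hence two sets that satisfy
(\ref{sand}) meet if and only if they do so for the same $a$, and then their
intersection satisfies (\ref{sand}) too. By induction, the list always holds one
set for each label seen so far, namely the intersection of the visited $N_i$ with
that label. Every $k\in I_a$ is visited and has $N_k\subseteq Q_a$. The final list
therefore has $K$ sets, and $I_a\subseteq\wh I_a\subseteq Q_a$.
\end{proof}

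\subsection{Proofs for Sections \ref{secA} and \ref{secG}}

\begin{proof}[Proof of Theorem \ref{main}]
We have $1=(C^{-1}C)_{aa}\le\omega C_{aa}$ and $\delta'\ge5B\delta/\nu$. Hence
\begin{equation}\label{chain}
\frac{25\delta}{\nu}\le\frac{5\delta'}{C_{aa}}\le\mu<1\qquad\text{for all }a,
\end{equation}
and Theorem \ref{pure} applies. Replacing $(A,C)$ by $(AP,P^TCP)$ with $P\in\HK$
changes none of $\Sigma,\nu,B,\omega$. So we may assume that
$|A_{ia}|\ge1-\epsilon$ for all $i\in\wh I_a$ and that $A_{i_aa}>0$. We prove
(\ref{entry}) with $P=\bI$.

\emph{Step 1: signs and moments.} For $i\in\wh I_a$ put $\xi_i=\sgn(A_{ia})$.
Lemma \ref{key}(c) gives
\begin{equation}\label{zero}
\|\xi_i\theta^i-Ce_a\|_\infty\le(2B-\nu)\epsilon=\delta'-\delta.
\end{equation}
Take the inner product with $A_j$, for any $j\ne i$. By (i), (\ref{cov}) and the
definition of $\E$,
\begin{equation}\label{one}
|\xi_i\wh\Sigma_{ij}-\theta^j_a|\le\delta'.
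\end{equation}
If also $j\in\wh I_b$, then (\ref{zero}) for $j$ gives
$|\xi_j\theta^j_a-C_{ab}|\le\delta'$, and so
\begin{equation}\label{two}
|\xi_i\xi_j\wh\Sigma_{ij}-C_{ab}|\le2\delta'.
\end{equation}
Since $C_{aa}>2\delta'$ by (\ref{chain}), the case $a=b$ shows that
$\xi_i\xi_j\wh\Sigma_{ij}=|\wh\Sigma_{ij}|>0$ for distinct $i,j\in\wh I_a$. As
$\xi_{i_a}=1$, it follows that $\wh A_i=\xi_ie_a$ on $\wh I_a$. Averaging
(\ref{one}) and (\ref{two}) now yields
\[
\max_{j\in\wh J}\|\wh\theta^j-\theta^j\|_\infty\le\delta',\qquad
\|\wh C-C\|_\infty\le2\delta'.
\]

\emph{Step 2: rows in $\wh I$.} Let $i\in\wh I_a$. The error in coordinate $a$ is
$1-|A_{ia}|\le\epsilon\le|A_{ia}|$. The error in a coordinate $b\ne a$ is
$|A_{ib}|\le\epsilon$. Since $\epsilon\le\mu$ by (\ref{chain}), this proves
(\ref{entry}) for row $i$.

\emph{Step 3: rows in $\wh J$.} The pair $(C^{-1},\omega)$ satisfies (\ref{lp}),
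because $\|C^{-1}(\wh C-C)\|_\infty\le2\delta'\omega$. So $\wh t\le\omega$, which
gives $\|\wh\Omega\|_{\infty,1}\le\omega$ and
$\|\wh\Omega\wh C-\bI\|_\infty\le2\delta'\omega$. For $j\in\wh J$, the vector
\[
\wh\Omega\wh\theta^j-A_j
=\wh\Omega(\wh\theta^j-\theta^j)+\wh\Omega(C-\wh C)A_j+(\wh\Omega\wh C-\bI)A_j
\]
therefore has sup-norm at most $(1+2+2)\omega\delta'=\mu$. In other words, $A_j$
lies in the box over which (\ref{box}) minimizes. The minimization separates over
coordinates, so $\wh A_{ja}$ is the point nearest to $0$ in an interval of length
$2\mu$ that contains $A_{ja}$. That point lies between $0$ and $A_{ja}$, and within
$2\mu$ of $A_{ja}$. This proves (\ref{entry}).

By (\ref{entry}), each row of $\wh A-A$ has at most $s$ nonzero entries, each of
modulus at most $2\mu=10\omega\delta'$. This gives (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use two standard properties of the Kullback--Leibler divergence. It does not
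increase on passing to marginals. And, for bounded $f$, it satisfies the
Donsker--Varadhan inequality
$\EE_\PP f\le\KL(\PP,\QQ)+\log\EE_\QQ e^f$, which is Jensen's inequality for the
logarithm of $e^f\,d\QQ/d\PP$ under $\PP$.

Let $\eta=\rho/(3+2c)$ and $m=2\lfloor K/s\rfloor\ge K/s$. Fix $s$ disjoint groups
of $m/2$ coordinates. Let $\mathcal W$ consist of the $m^s$ vectors in $\RR^K$ with
one entry $\pm1$ in each group and zeros elsewhere. Fix $p-1$ rows from
$\{e_1,\dots,e_K\}$, using each at least twice, and append the row $\eta w$ to
obtain $A^w$. Since $2s\eta\le1$, we have $A^w\in\mathcal A_s$ and
$\eta\|w-w'\|_q\le1$ for $w,w'\in\mathcal W$. Any $P\ne\bI$ in $\HK$ moves some
pure row by at least $1$. Hence $L_q(A^w,A^{w'})=\eta\|w-w'\|_q$.

Let $\PP_w$ be the law of the sample under $A^w$, realized with independent
Gaussian $Z$ and $E$. Given $Z$, the models $A^w$ and $A^0$ differ only by a shift
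$\eta w^TZ$ in the mean of $X_p$. Comparing the joint laws of $(Z,X)$ gives
\[
\KL(\PP_w,\PP_0)\le\frac{n\eta^2\,w^TCw}{2\sigma^2}\le\frac{s}{12}\log m.
\]

Given an estimator $\wh A$, let $\wh w$ minimize $L_q(\wh A,A^{v})$ over
$v\in\mathcal W$. Draw $w$ uniformly from $\mathcal W$, and let $T$ count the
groups on which $\wh w$ and $w$ agree. Let $\PP$ and $\QQ$ be the joint laws of $w$
and the sample when the latter is drawn from $\PP_w$ and from $\PP_0$,
respectively. Under $\QQ$, $T$ is binomial with parameters $s$ and $1/m$. So
$\EE_\QQ m^T=(2-1/m)^s\le m^{2s/3}$, as $m=2$ or $m\ge4$. Taking $f=T\log m$ gives
$\EE_\PP T\le s/12+2s/3=3s/4$. By Markov's inequality, $\PP(T<7s/8)\ge1/7$.

The loss $L_q$ is symmetric and satisfies the triangle inequality, because $\HK$
is a group of isometries. On the event $T<7s/8$ we therefore have
\[
2L_q(\wh A,A^w)\ge L_q(A^{\wh w},A^w)\ge\eta(s-T)^{1/q}\ge\eta s^{1/q}/8.
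\]
A supremum over $A$ is at least the average over $w$, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clusters}]
By (\ref{entry}), $\wh A_{ja}$ lies between $0$ and $2A_{ja}$, and it is nonzero
if $|A_{ja}|>2\mu$.
\end{proof}

\section{Illustration of the merging step}\label{example}

This example supports Remark \ref{gap} and is not used in any proof. Let $K=2$,
$p=7$, $C=\nu\bI$ and
\[
A^T=\begin{pmatrix}3/4&1/4&1/2&1&1&0&0\\1/4&3/4&1/2&0&0&1&1\end{pmatrix}.
\]
Fix any $c_0>0$, and set $\delta=c_0\sqrt{\log n/n}$ and $\nu=8\delta+1/n$. Then
(\ref{sep}) holds. For large $n$, take $X$ Gaussian, with noise variances chosen
so that $\Sigma_{ii}=1$. In units of $\nu/8$, the nonzero entries of $\Sigma$ off
the diagonal are
\begin{gather*}
\Sigma_{45}=\Sigma_{67}=8,\qquad
\Sigma_{14}=\Sigma_{15}=\Sigma_{26}=\Sigma_{27}=6,\qquad
\Sigma_{3j}=4\ \ (j\ne3),\\
\Sigma_{12}=3,\qquad \Sigma_{16}=\Sigma_{17}=\Sigma_{24}=\Sigma_{25}=2.
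\end{gather*}
The tolerance $2\delta$ falls short of two units by $1/(4n)$.

Since $\Sigma\to\bI$, the central limit theorem shows that the variables
$W_{ij}=\sqrt n(\wh\Sigma_{ij}-\Sigma_{ij})$, $i<j$, converge jointly to
independent standard normals. So the event
\[
\max_{i<j}|W_{ij}|<5,\quad W_{45},W_{67}<0,\quad
W_{14},W_{15},W_{26},W_{27}\in(1,2),\quad W_{13},W_{23}>3
\]
has a positive limiting probability. On it, for large $n$, an entry at most two
units below its row maximum is within the tolerance. An entry three or more units
below is not, because $\sqrt n\,\nu\to\infty$. Therefore
\begin{gather*}
N_1=\{1,3,4,5\},\qquad N_2=\{2,3,6,7\},\qquad N_3=[7],\\
N_4=N_5=\{1,4,5\},\qquad N_6=N_7=\{2,6,7\}.
\end{gather*}
Every index except $3$ is accepted. The algorithm first merges $N_1$ and $N_2$
into $\{3\}$, and then appends $N_4$ and $N_6$. It returns $\wh K=3$.

\end{document}
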